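\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bM}{\bar{\mathcal{M}}}
\newcommand{\risk}{\mathfrak{R}}
\newcommand{\gls}{\hat\theta^{\sf gls}}

\title{Shuffling a Monge Matrix Can Triple the Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
H\"utter, Mao, Rigollet and Robeva showed that hiding the row and column orders of a noisy Monge matrix changes the minimax rate of estimation by at most logarithmic factors. We study the leading constant. Consider $n\times n$ matrices in Gaussian noise of variance $\sigma^2$, with variation bounded by $\sigma$. If the orders are known, the minimax squared Frobenius risk is $(1+o(1))\sigma^2$ per row and column. If they are hidden, we prove that it is at least three times as large. The factor three is exact for the cumulative risk over $K$ independent observations when $1\ll K\le\log n$, and it decreases to two when $K$ is a small power of $n$. These results follow from a formula that gives the optimal cumulative risk over the shuffles of any given Monge matrix, up to an additive $O(\sigma^2n)$. The least-squares estimator does not attain the optimal cumulative risk: its constant is at least $1+\pi$. We also treat rectangular matrices and a wide range of variations. Whether three is exact for a single observation remains open.
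\end{abstract}

\section{Introduction}

Let $D\in\R^{(n_1-1)\times n_1}$ be the difference operator $(Dv)_a=v_{a+1}-v_a$, and let $\tilde D$ be its analogue in dimension $n_2$. A matrix $\theta\in\R^{n_1\times n_2}$ is \emph{anti-Monge} if
\[
D\theta\tilde D^\top\ge0\quad\text{entrywise},
\]
and its \emph{variation} is then $V(\theta)=\|D\theta\tilde D^\top\|_1$. It is \emph{pre-anti-Monge} if it becomes anti-Monge after its rows and columns are reordered. Monge and pre-Monge matrices are the negatives of these, and the sign plays no role in estimation. We assume that $n_1\ge n_2\ge2$.

H\"utter, Mao, Rigollet and Robeva~\cite{HMRR} initiated the statistical study of these classes. For noise of variance $\sigma^2$ and moderate variation, their Theorems~1--3 show that the minimax squared Frobenius risk is of order $\sigma^2n_1$ when the orders are known, and lies between $c\sigma^2n_1$ and $C\sigma^2n_1\log n_1$ when they are not. In this regime their lower bound comes from matrices with constant rows, on which the permutations have no effect. It is therefore compatible with the latent orders being asymptotically free. We show that they are not, and that they can cost twice as much as everything else in the model.

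\subsection{Geometric interpretation}

Adding a constant to a row or a column preserves the anti-Monge property. These additive effects account for one degree of freedom per row and column. Once they are removed, the rows lie along a curve whose increments have nonnegative inner products~\cite{HMRR}. To denoise a shuffled matrix, one must locate each row on this curve.

A position on a curve looks like one more parameter. However, the constraint on the increments allows them to be orthogonal. The curve is then Kolmogorov's Wiener spiral~\cite{Kol}, for which $\|x_s-x_t\|_2^2=|s-t|$. Its metric dimension is two, which suggests a total of $1+2=3$ degrees of freedom.

There is one obstruction. The increments are centered monotone vectors, and $\R^n$ has room for only about $\log n$ nearly orthogonal vectors of this kind. A Monge matrix can thus imitate the spiral over a limited range of resolutions, below which the count drops to $1+1=2$. Our theorems make this picture precise.

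\subsection{Our contribution}

We work with Gaussian noise of known variance, and consider both the risk for one observation, as in~\cite{HMRR}, and the cumulative risk over $K$ independent observations. The table gives the leading constants when $n_1=n_2=n\to\infty$ and $V(\theta)\le\sigma$. The unit is $\sigma^2(n_1+n_2)$ for one observation and $\sigma^2(n_1+n_2)\log K$ for the cumulative risk.

\begin{center}
\begin{tabular}{lcc}
\hline
Minimax risk & known orders & hidden orders\\
\hline
one observation & $1$ & at least $3$\\
cumulative, $1\ll K\le\log n$ & $1$ & $3$\\
cumulative, $K=(\log n)^a$, $a\ge1$ & $1$ & $2+1/a$\\
cumulative, $K=n^a$, $0<a<1$ & $1$ & $2$\\
\hline
\end{tabular}
\end{center}

The benchmark with known orders is in Section~\ref{sec:known}. In Section~\ref{sec:every}, we compute the optimal cumulative risk over the shuffles of an arbitrary anti-Monge matrix. For moderate variation, one estimator attains it without knowing the matrix. We maximize this formula in Section~\ref{sec:minimax}, which gives the last column of the table. In Section~\ref{sec:ls}, we show that the global least-squares estimator of~\cite{HMRR} has a cumulative constant of at least $1+\pi$, so it is not asymptotically minimax for the cumulative risk. All proofs are in Section~\ref{sec:proofs}.

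For one observation, our upper bound has no logarithmic factor but has an unspecified constant. We do not prove that this constant is three. We also make no claim of computational efficiency for our estimators.

\subsection{Related work}

\paragraph{Shape-constrained estimation.}
With known orders, the model is close to bivariate entirely monotone regression, for which Fang, Guntuboyina and Sen~\cite{FGS} determined the minimax rate, including its logarithmic factor. Like them, we use the entropy bound of Blei, Gao and Li~\cite{BGL}. The logarithmic width of the monotone cone, which appears in Lemma~\ref{lem:cone}, is familiar from hypothesis testing~\cite{WWG}.

\paragraph{Latent permutation learning.}
Rates for seriation~\cite{FMR} and for permuted isotonic matrices~\cite{MPW,PCV} have been obtained up to logarithmic factors. For noisy sorting, Mao, Weed and Rigollet~\cite{MWR} avoided such factors by estimating the metric entropy of sets of permutations, and Proposition~\ref{prop:ball} below is in the same spirit. These works do not address leading constants.

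\paragraph{Cumulative risk and dimension.}
In a regular parametric model, the cumulative risk grows like the dimension times $\log K$~\cite{CB}. Haussler and Opper~\cite{HO} relate it in general to the prior mass of small balls. We use the link between relative entropy and squared error in Gaussian noise from~\cite{GSV,Verdu}; Wu and Verd\'u~\cite{WV} used this link to connect the Bayes risk with fractal dimension. The Wiener spiral is the limit experiment for locating a change point, where Bayes estimators are known to outperform maximum likelihood~\cite{IH}. The new ingredients here are the embedding of two such spirals in one Monge matrix, and an inequality (Lemma~\ref{lem:decouple}) that prevents row and column errors from cancelling.

\medskip
\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $\ell_1=\log_2n_1$ and $\ell_2=\log_2n_2$; other logarithms are natural. The symbols $C$, $\lesssim$, $\asymp$ and $O(\cdot)$ involve only universal constants. Minimum and maximum are $\wedge$ and $\vee$. The covering number of a set $\Theta$ by Frobenius balls of radius $\epsilon$ is $N(\epsilon,\Theta)$. The matrix $Z\in\R^{n_1\times n_2}$ has i.i.d.\ standard Gaussian entries.

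Let $\cG$ be the group of pairs $\pi=(\pi_1,\pi_2)$ of permutations of $[n_1]$ and $[n_2]$, and put $\theta(\pi)_{i,j}=\theta_{\pi_1(i),\pi_2(j)}$. The \emph{orbit} of $\theta$ is $\{\theta(\pi):\pi\in\cG\}$. Let $\cE$ be the space of matrices with entries $\alpha_i+\beta_j$, which has dimension $n_1+n_2-1$. The projection of $\theta$ onto $\cE^\perp$, obtained by centering its rows and columns, is $\theta^\circ$, and $\Theta^\circ=\{\theta^\circ:\theta\in\Theta\}$.

\section{Anti-Monge matrix estimation}\label{sec:known}

Let $\cM$ be the cone of anti-Monge matrices and, for $V_0>0$, let $\cM_{V_0}=\{\theta\in\cM:V(\theta)\le V_0\}$. The unions of the orbits of their elements are $\bM$ and $\bM_{V_0}$. All four sets are invariant under translation by $\cE$. We observe
\[
y^{(k)}=\theta^*+\sigma Z^{(k)},\qquad k=1,\dots,K,
\]
where the $Z^{(k)}$ are independent copies of $Z$. For a class $\Theta$, define
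\[
\risk_K(\Theta)=\inf_{\hat\theta_1,\dots,\hat\theta_K}\ \sup_{\theta^*\in\Theta}\ \sum_{k=1}^K\E\|\hat\theta_k-\theta^*\|_F^2,
\]
where $\hat\theta_k$ uses the first $k$ observations. Thus $\risk_1/(n_1n_2)$ is the minimax risk of~\cite{HMRR} for Gaussian noise. The size of the variation enters through
\[
\omega=\frac{V_0\sqrt{n_2}\,(\log n_1)^{3/2}}{\sigma n_1}
\qquad\text{and}\qquad
\nu=n_2\Big(1\wedge\frac{V_0^2}{\sigma^2}\Big).
\]
Up to logarithms, $\omega\le1$ is the range in which the first term dominates the rates of~\cite{HMRR}. If $V_0=\sigma$ and $n_2\to\infty$, then $\omega\to0$ and $\nu\to\infty$.

With known orders, only the additive effects matter to leading order.

\begin{theorem}\label{thm:known}
If $K\omega^2\le1$, then
\[
0\le\risk_K(\cM_{V_0})-\sigma^2(n_1+n_2-1)\sum_{k=1}^K\frac1k\lesssim\sigma^2n_1(K\omega^2)^{1/3}.
\]
In particular, $\risk_1(\cM_{V_0})=(1+o(1))\,\sigma^2(n_1+n_2)$ as $n_1\to\infty$ and $\omega\to0$.
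\end{theorem}

\section{Pre-anti-Monge matrix estimation}

\subsection{The cumulative risk at every matrix}\label{sec:every}

For a matrix $\theta$, define the distance between two rows by
\[
d(i,i')=\|\theta^\circ_{i,\cdot}-\theta^\circ_{i',\cdot}\|_2 .
\]
Its square is the noiseless value of the statistic used by the {\sf Variance Sorting} algorithm of~\cite{HMRR}. Let $m_i(r)=|\{i':d(i,i')\le r\}|$, and define $\tilde d$ and $\tilde m_j(r)$ in the same way for columns. Set
\[
H_\theta(r)=\sum_{i=1}^{n_1}\log\frac{n_1}{m_i(r)}+\sum_{j=1}^{n_2}\log\frac{n_2}{\tilde m_j(r)}
\]
and
\begin{equation}\label{eq:Psi}
\Psi_K(\theta)=(n_1+n_2-1)\log K+2\big[H_\theta(\sigma/\sqrt K)-H_\theta(\sigma)\big].
\end{equation}
Both quantities are constant on the set
\[
\cO(\theta)=\{\theta(\pi)+E:\pi\in\cG,\ E\in\cE\}
\]
of shuffles of $\theta$ with arbitrary additive effects.

Our estimators are averages of posterior means. For a finitely supported prior $Q$ on $\cE^\perp$ and $s>0$, let
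\[
g_s(y)=\frac{\int B\,e^{-s\|y-B\|_F^2/(2\sigma^2)}\,Q(dB)}{\int e^{-s\|y-B\|_F^2/(2\sigma^2)}\,Q(dB)} .
\]
With $\bar y_k$ denoting the mean of the first $k$ observations, put
\begin{equation}\label{eq:est}
\hat\theta^Q_k=(\bar y_k-\bar y_k^\circ)+\int_{k-1}^k\E_Z\,g_s\Big(\bar y_k+\sigma\sqrt{1/s-1/k}\;Z\Big)\,ds ,
\end{equation}
where $Z$ is independent of the data. Also let $\gls_k$ be a projection of $\bar y_k$ onto $\bM_{V_0}$. This is the global least-squares estimator of~\cite{HMRR}.

\begin{theorem}\label{thm:every}
\begin{enumerate}
\item[(i)] For every $\theta\in\cM$ and every $K\ge1$,
\[
\risk_K(\cO(\theta))=\sigma^2\big[\Psi_K(\theta)+O(n_1)\big].
\]
\item[(ii)] Suppose that $K\omega^2\le1$. Let $\cN\subset\cM_{V_0}^\circ$ be a smallest net of $\cM_{V_0}^\circ$ of radius $\sigma\sqrt{n_1/K}$, and let $Q$ be the law of $A(\pi)$ for $(A,\pi)$ uniform on $\cN\times\cG$. Take $\hat\theta_1=\gls_1$ and $\hat\theta_k=\hat\theta_k^Q$ for $k\ge2$. Then for every $\theta^*\in\bM_{V_0}$,
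\[
\sum_{k=1}^K\E\|\hat\theta_k-\theta^*\|_F^2\le\sigma^2\big[\Psi_K(\theta^*)+Cn_1\big].
\]
\end{enumerate}
\end{theorem}

Part~(i) needs no bound on the variation. As an example, let $n_1=n_2=n$ and $K\le n$. The zero matrix has $\Psi_K=2n\log K+O(n)$, or one degree of freedom per row and column. The matrix $\theta_{i,j}=\sigma ij/n^2$ has $m_i(\sigma/\sqrt K)\asymp\sqrt{n/K}$, so $\Psi_K=4n\log K+O(n)$, or two degrees of freedom. The worst case is harder than either.

\subsection{Minimax risk}\label{sec:minimax}

\begin{theorem}\label{thm:cum}
If $V_0\ge\sigma$ and $K\omega^2\le1$, then
\[
\risk_K(\bM_{V_0})=\sigma^2\Big[2(n_1+n_2)\log K+n_1\log(K\wedge\ell_2)+n_2\log(K\wedge\ell_1)+O(n_1)\Big].
\]
If moreover $K\to\infty$ and $K\le\ell_2$, then $\risk_K(\bM_{V_0})/\risk_K(\cM_{V_0})\to3$.
\end{theorem}

For square matrices with $V_0=\sigma$, the theorem covers all $K\le n/\log^3n$. The lower bound carries over to a single observation.

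\begin{theorem}\label{thm:single}
If $\nu\ge8$, then
\[
\risk_1(\bM_{V_0})\ge\Big(3-\frac{C}{\log\log\nu}\Big)\sigma^2(n_1+n_2).
\]
Consequently, if $\nu\to\infty$ and $\omega\to0$, then
\[
3-o(1)\le\frac{\risk_1(\bM_{V_0})}{\risk_1(\cM_{V_0})}\le C .
\]
\end{theorem}

A lower bound on $V_0$ of this order is necessary. Indeed, $\|\theta^\circ\|_F^2\le n_1n_2V_0^2$ on $\bM_{V_0}$ (see the proof of Lemma~\ref{lem:entropy}). If $V_0^2n_2=o(\sigma^2)$, projecting the data onto $\cE$ therefore shows that the ratio tends to one.

We conjecture that the ratio in Theorem~\ref{thm:single} tends to three. Theorem~\ref{thm:cum} confirms this on average over a range of noise levels, but it does not exclude a matrix that is harder at one particular level.

\subsection{Suboptimality of least squares}\label{sec:ls}

In the next statement and its proof, $\pi$ is the number $3.14\ldots$

\begin{theorem}\label{thm:ls}
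Let $\theta^*=0$ and $\nu\to\infty$.
\begin{enumerate}
\item[(i)] Any projection $\hat\theta$ of $y^{(1)}$ onto the unrestricted class $\bM$ satisfies
\[
\E\|\hat\theta-\theta^*\|_F^2\ge(1+\pi-o(1))\,\sigma^2(n_1+n_2).
\]
\item[(ii)] If also $K\to\infty$ and $K\omega^2\le1$, then
\[
\sum_{k=1}^K\E\|\gls_k-\theta^*\|_F^2\ge(1+\pi-o(1))\,\sigma^2(n_1+n_2)\log K .
\]
\end{enumerate}
\end{theorem}

Hence, in the setting of Theorem~\ref{thm:cum} with $n_2,K\to\infty$, the worst-case cumulative risk of least squares exceeds the minimax value by a factor of at least $(1+\pi)/3-o(1)$, or about $1.38$. We have not optimized the constant $1+\pi$.

\section{Proofs}\label{sec:proofs}

By rescaling, we take $\sigma=1$ throughout. Statements about rows also hold for columns, with $n_1$ and $n_2$ exchanged.

\subsection{Structural lemmas}

For $a\in[n-1]$, let $h_a=\frac an\mathbf 1-\mathbf 1_{[a]}\in\R^n$, where $\mathbf 1_{[a]}$ is the indicator vector of $[a]$. Then
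\begin{equation}\label{eq:gram}
\langle h_a,h_{a'}\rangle=a(n-a')/n>0\qquad\text{for }a\le a'.
\end{equation}
Every centered vector $v$ equals $\sum_a(v_{a+1}-v_a)h_a$. Writing $h_a$ and $\tilde h_b$ for these vectors in dimensions $n_1$ and $n_2$, we get, for $\theta\in\cM$,
\begin{equation}\label{eq:rep}
\theta^\circ=\sum_{a,b}\mu_{a,b}\,h_a\tilde h_b^\top,\qquad\mu=D\theta\tilde D^\top\ge0 .
\end{equation}
In particular, $\theta^\circ_{i',\cdot}-\theta^\circ_{i,\cdot}$ is centered and nondecreasing for $i\le i'$. The first bound in the next lemma is essentially Lemma~18 of~\cite{HMRR}.

\begin{lemma}\label{lem:cone}
If $v_1,\dots,v_u\in\R^n$ are centered and nondecreasing, and $n\ge2$, then
\[
\Big\|\sum_kv_k\Big\|_2^2\ge\Big(\sum_k\|v_k\|_2^2\Big)\vee\frac{\big(\sum_k\|v_k\|_2\big)^2}{6\log_2n}.
\]
\end{lemma}

\begin{proof}
Each $v_k$ is a nonnegative combination of the $h_a$, so the first bound follows from~\eqref{eq:gram}. Write $\sum_kv_k=\sum_ac_ah_a$. The triangle inequality, applied to each $v_k$, gives $\sum_k\|v_k\|_2\le\sum_ac_a\|h_a\|_2$.

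Let $o_a=a/(n-a)$. For $a\le a'$, the cosine of the angle between $h_a$ and $h_{a'}$ is $\sqrt{o_a/o_{a'}}$. Group the indices by the value of $\lfloor\log_4o_a\rfloor$. There are at most $\log_2n+2\le3\log_2n$ groups. Cosines are at least $1/2$ within a group and positive across groups, so
\[
\Big\|\sum_ac_ah_a\Big\|_2^2\ge\frac12\sum_{\text{groups }J}\Big(\sum_{a\in J}c_a\|h_a\|_2\Big)^2 .
\]
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

The next lemma bounds the dimension of the curve of rows.

\begin{lemma}\label{lem:cells}
Let $\theta\in\cM$ and $r>0$. There is a partition of $[n_1]$ into cells of $d$-diameter at most $r$ with the following property. If $c(i)$ is the size of the cell containing $i$, then for every real $x\ge1$,
\[
\prod_{i=1}^{n_1}\Big(\sum_{i'=1}^{n_1}e^{-d(i,i')^2/(xr^2)}\Big)\le\Big(8\sqrt{x(x\wedge\ell_2)}\Big)^{n_1}\prod_{i=1}^{n_1}c(i).
\]
\end{lemma}

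\begin{proof}
Put $i_1=1$, and let $i_{k+1}$ be the first $i>i_k$ with $d(i_k,i)>r$, as long as one exists. The cells are the consecutive intervals starting at $i_1,i_2,\dots$. If $i\le i'$ lie in the $k$th cell, Lemma~\ref{lem:cone} gives $d(i,i')\le d(i_k,i')\le r$.

If $u$ cells lie strictly between those of $i$ and $i'$, then the path from $i$ to $i'$ contains $u$ increments of length greater than $r$. By Lemma~\ref{lem:cone}, $d(i,i')^2\ge r^2\big(u\vee\frac{u^2}{6\ell_2}\big)$. Summing cell by cell, we obtain for each $i'$ that
\[
\sum_i\frac{e^{-d(i,i')^2/(xr^2)}}{c(i)}
\le3+2\sum_{u\ge1}\big(e^{-u/x}\wedge e^{-u^2/(6\ell_2x)}\big)
\le3+2\big(x\wedge\sqrt{6\ell_2x}\big)\le8\sqrt{x(x\wedge\ell_2)} .
\]
Average over $i'$, and apply the arithmetic-geometric mean inequality over $i$.
\end{proof}

Note that $c(i)\le m_i(r)$, while the $i$th factor on the left is at least $m_i(r\sqrt x)/e$. Applying the lemma at radius $r/\sqrt x$ to rows and to columns yields
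\begin{equation}\label{eq:doubling}
2\big[H_\theta(r/\sqrt x)-H_\theta(r)\big]\le(n_1+n_2)\log x+n_1\log(x\wedge\ell_2)+n_2\log(x\wedge\ell_1)+Cn_1
\end{equation}
for all $\theta\in\cM$, $r>0$ and $x\ge1$.

A row permutation and a column permutation can cancel. For instance, reversing both orders may leave the matrix unchanged. We now show that very coarse information rules this out. Split each of $[n_1]$ and $[n_2]$ into at most three intervals, of length at most $\lceil n_1/3\rceil$ and $\lceil n_2/3\rceil$ respectively. Let $\cG_0\subset\cG$ be the subgroup that maps each interval to itself. Its index is at most $3^{n_1+n_2}$.

\begin{lemma}\label{lem:decouple}
For $A\in\cM^\circ$ and $\pi\in\cG_0$,
\[
\sum_id(\pi_1(i),i)^2+\sum_j\tilde d(\pi_2(j),j)^2\le4\|A(\pi)-A\|_F^2 .
\]
\end{lemma}

\begin{proof}
Define $x_{a,a'}$ by $\langle h_a\circ\pi_1,h_{a'}\rangle=(1-x_{a,a'})\langle h_a,h_{a'}\rangle$, and define $\tilde x_{b,b'}$ likewise from $\pi_2$. We claim that these numbers lie in $[0,3/2]$.

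Write $n=n_1$. Replacing $\pi_1$ by its inverse if necessary, we may assume that $a\le a'$. A direct computation gives
\[
\delta:=x_{a,a'}\langle h_a,h_{a'}\rangle=|\{i>a':\pi_1(i)\le a\}|\ge0 .
\]
Suppose that $\delta\ge1$. Each $i$ counted here lies in the same interval as $\pi_1(i)$, which must be the interval containing $a$. This interval contains at least $\delta$ indices up to $a$, at least $\delta$ indices above $a'$, and all indices in between. Hence $2\delta+a'-a\le n/3+1$. Since $a\ge\delta$ and $n-a'\ge\delta$,
\[
a(n-a')\ge\delta(a+n-a'-\delta)\ge\delta(2n/3-1+\delta)\ge2n\delta/3 .
\]
By~\eqref{eq:gram}, this proves the claim.

Let $w=\mu_{a,b}\,\mu_{a',b'}\langle h_a,h_{a'}\rangle\langle\tilde h_b,\tilde h_{b'}\rangle\ge0$. From~\eqref{eq:rep},
\[
\tfrac12\|A(\pi)-A\|_F^2=\|A\|_F^2-\langle A(\pi),A\rangle=\sum_{a,a',b,b'}w\,\big(x_{a,a'}+\tilde x_{b,b'}-x_{a,a'}\tilde x_{b,b'}\big).
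\]
Setting one of the two permutations to the identity in this formula shows that the left-hand side of the lemma equals $2\sum w\,(x_{a,a'}+\tilde x_{b,b'})$. It remains to note that $x\tilde x\le\frac34(x+\tilde x)$ on $[0,3/2]^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:known}}

We need two lemmas, both of which are used again later.

\begin{lemma}\label{lem:entropy}
For $u>0$, the set $\cM_{V_0}^\circ$ contains a net of radius $u\sqrt{n_1}$ whose cardinality has logarithm at most $Cn_1\big[\omega/u+(\omega/u)^{3/2}\big]$.
\end{lemma}

\begin{proof}
For $\theta\in\cM_{V_0}$, let $B_{i,j}=\sum_{a<i,\,b<j}\mu_{a,b}\in[0,V_0]$, so that $\theta^\circ=B^\circ$. Consider the probability measure with mass $\mu_{a,b}/V_0$ at $(a/n_1,b/n_2)$ and the remaining mass at $(1,1)$. Its distribution function equals $B_{i,j}/V_0$ on $[\frac{i-1}{n_1},\frac i{n_1})\times[\frac{j-1}{n_2},\frac j{n_2})$. Frobenius distances between the matrices $B$ are thus $V_0\sqrt{n_1n_2}$ times the $L^2$ distances between these functions.

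Centering is a contraction, and the centers of a covering can be moved into the set by doubling the radius. Theorem~\ref{thm:bgl} therefore gives the bound $Cz\log^{3/2}(e+z)$ with
\[
z=\frac{V_0\sqrt{n_2}}u=\frac\omega u\cdot\frac{n_1}{(\log n_1)^{3/2}} .
\]
Finally, $\log(e+z)\lesssim\log(n_1)\log(e+\omega/u)$ and $\log^{3/2}(e+\omega/u)\lesssim1+\sqrt{\omega/u}$.
\end{proof}

Given $Q$ and $\theta^*$, put $A^*=(\theta^*)^\circ$ and, for $s\ge0$,
\[
F(s)=-\E\log\int\exp\Big(\sqrt s\,\langle Z,B-A^*\rangle-\frac s2\|B-A^*\|_F^2\Big)Q(dB).
\]
Restricting the integral to a ball and applying Jensen's inequality gives, for every $t>0$,
\begin{equation}\label{eq:Fup}
F(s)\le-\log Q\{B:\|B-A^*\|_F\le t\}+st^2/2 .
\end{equation}
The identity in the next lemma is due to~\cite{GSV,Verdu}. We include its short proof.

\begin{lemma}\label{lem:immse}
For $s>0$, we have $2F'(s)=\E\|g_s(\theta^*+Z/\sqrt s)-A^*\|_F^2$. Moreover, for $k\ge1$,
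\[
\E\|\hat\theta^Q_k-\theta^*\|_F^2\le\frac{n_1+n_2-1}k+2\big[F(k)-F(k-1)\big].
\]
\end{lemma}

\begin{proof}
Let $\Delta=B-A^*$, and let $[\,\cdot\,]_s$ denote the average under $Q$ reweighted by the integrand in $F(s)$. Then $g_s(\theta^*+Z/\sqrt s)-A^*=[\Delta]_s$, and
\[
2F'(s)=\E\big[\|\Delta\|_F^2\big]_s-s^{-1/2}\,\E\langle Z,[\Delta]_s\rangle .
\]
Gaussian integration by parts gives $\E\langle Z,[\Delta]_s\rangle=\sqrt s\,\E\big([\|\Delta\|_F^2]_s-\|[\Delta]_s\|_F^2\big)$, which proves the identity.

The two terms of~\eqref{eq:est} lie in $\cE$ and $\cE^\perp$. The first estimates $\theta^*-A^*$ with risk $(n_1+n_2-1)/k$. In the second, the argument of $g_s$ has the law of $\theta^*+Z/\sqrt s$. By Jensen's inequality, its risk is at most $\int_{k-1}^k2F'(s)\,ds$.
\end{proof}

The lower bound in Theorem~\ref{thm:known} is the minimax risk over the subspace $\cE\subset\cM_{V_0}$, obtained from Gaussian priors with diverging variance. For the upper bound, let $Q$ be uniform on the net of Lemma~\ref{lem:entropy} with $u=(K\omega^2)^{1/6}/\sqrt K$. Then $\omega/u=Ku^2=(K\omega^2)^{1/3}\le1$, so~\eqref{eq:Fup} gives $F(K)\lesssim n_1(K\omega^2)^{1/3}$. Since $F(0)=0$, summing the bound of Lemma~\ref{lem:immse} completes the proof. \qed

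\subsection{Proof of Theorem~\ref{thm:every}}

For $A\in\cM^\circ$, let $P_A$ be the law of $A(\pi)$ for $\pi$ uniform on $\cG$, and let
\[
\beta_A(r)=P_A\{B:\|B-A\|_F\le r\sqrt{n_1}\}.
\]
Since $\cG$ acts by isometries, this probability does not change if the ball is centered at another point of the orbit. The theorem rests on two propositions, proved in Sections~\ref{sec:pf-ball} and~\ref{sec:pf-offset}.

\begin{proposition}\label{prop:ball}
For every $A\in\cM^\circ$ and $r>0$, we have $\log\beta_A(r)=-H_A(r)+O(n_1)$.
\end{proposition}

Together with~\eqref{eq:doubling}, this gives
\begin{equation}\label{eq:volume}
\beta_A(r\sqrt x)\le(Cx^2)^{n_1}\beta_A(r)\qquad\text{for }x\ge1 .
\end{equation}

\begin{proposition}\label{prop:offset}
Let $\Theta$ be either the orbit of a matrix in $\cM^\circ$, or the set $\bM_{V_0}^\circ$ with $\omega\le1$. Then for every $A^*\in\Theta$,
\[
\E\sup_{B\in\Theta}\Big[\langle Z,B-A^*\rangle-\tfrac14\|B-A^*\|_F^2\Big]\lesssim n_1 .
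\]
\end{proposition}

We treat the two parts of the theorem together. In part~(i), let $A=\theta^\circ$ and $\cN=\{A\}$, and let $\Theta$ be the orbit of $A$. In part~(ii), choose $A\in\cM_{V_0}^\circ$ whose orbit contains $A^*=(\theta^*)^\circ$, and let $\Theta=\bM_{V_0}^\circ$. In both cases $Q$ is the average of $P_{A'}$ over $A'\in\cN$, and some $A'\in\cN$ is within $\sqrt{n_1/K}$ of $A$. Also $\log|\cN|\lesssim n_1$, by Lemma~\ref{lem:entropy}. We claim that
\begin{equation}\label{eq:F}
F(s)=H_A(1/\sqrt s)+O(n_1)\qquad\text{for }1\le s\le K .
\end{equation}

\paragraph{Upper bound on $F$.}
The ball of radius $2\sqrt{n_1/s}$ around $A^*$ has $Q$-mass at least $\beta_A(1/\sqrt s)/|\cN|$. Apply~\eqref{eq:Fup} and Proposition~\ref{prop:ball}.

\paragraph{Lower bound on $F$.}
Proposition~\ref{prop:offset} applies to $\sqrt s\,\Theta$; in part~(ii), this is because $\omega\sqrt s\le1$. Therefore
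\[
-F(s)\le Cn_1+\log\max_{A'\in\cN}\E_\pi e^{-s\|A'(\pi)-A^*\|_F^2/4}.
\]
Fix $A'$. The distance $\|A'(\pi)-A^*\|_F$ has the law of $\|A'-B\|_F$ for $B\sim P_A$. If $B_0$ is a point of the orbit of $A$ nearest to $A'$, then $\|B-B_0\|_F\le2\|B-A'\|_F$. Splitting into shells around $B_0$ and using~\eqref{eq:volume}, we bound the expectation by
\[
\sum_{k\ge1}e^{-(k-1)n_1/16}\beta_A\big(\sqrt{k/s}\big)
\le\beta_A(1/\sqrt s)\Big(\sum_{k\ge1}Ck^2e^{-(k-1)/16}\Big)^{n_1}.
\]
The last series converges, so Proposition~\ref{prop:ball} completes the proof of~\eqref{eq:F}.

\paragraph{Upper bounds on the risk.}
For $k=1$, project the observation onto $\cE+\Theta$. The component $\Delta$ of the error in $\cE^\perp$ satisfies $\|\Delta\|_F^2\le2\langle Z^{(1)},\Delta\rangle$, that is,
\[
\tfrac14\|\Delta\|_F^2\le\langle Z^{(1)},\Delta\rangle-\tfrac14\|\Delta\|_F^2 .
\]
By Proposition~\ref{prop:offset}, the risk at $k=1$ is $O(n_1)$. By Lemma~\ref{lem:immse}, the risks of $\hat\theta^Q_2,\dots,\hat\theta^Q_K$ sum to at most $(n_1+n_2-1)\log K+2[F(K)-F(1)]$. Now~\eqref{eq:F} gives the upper bounds in both parts.

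\paragraph{Lower bound on the risk.}
In part~(i), draw $A^*\sim P_A$ and add an independent isotropic Gaussian element of $\cE$ with variance $\tau^2$ per coordinate. The mean $\bar y_k$ is sufficient, and the problem splits into independent problems on $\cE$ and $\cE^\perp$. By symmetry, $F$ is the same for every $A^*$ in the orbit. Hence $2F'(s)$ is the Bayes risk of $P_A$ at noise variance $1/s$, and is nonincreasing in $s$. The cumulative Bayes risk is
\[
\sum_{k=1}^K\Big[\frac{n_1+n_2-1}{k+\tau^{-2}}+2F'(k)\Big].
\]
Its limit as $\tau\to\infty$ is at least $(n_1+n_2-1)\log K+2[F(K)-F(1)]$, and we conclude by~\eqref{eq:F}. \qed

\subsection{Proof of Proposition~\ref{prop:ball}}\label{sec:pf-ball}

For the lower bound, take the row and column cells of Lemma~\ref{lem:cells} at radius $r/2$. If $\pi$ maps every cell to itself, the triangle inequality gives
\[
\|A(\pi)-A\|_F\le\tfrac r2(\sqrt{n_1}+\sqrt{n_2})\le r\sqrt{n_1}.
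\]
If the row cells have sizes $c_1,c_2,\dots$, then $\pi_1$ preserves them with probability
\[
\frac{\prod_kc_k!}{n_1!}\ge\prod_k\Big(\frac{c_k}{n_1}\Big)^{c_k}=\prod_i\frac{c(i)}{n_1}\ge(32e)^{-n_1}\prod_i\frac{m_i(r)}{n_1}.
\]
The first inequality holds because a multinomial probability is at most one, and the second is Lemma~\ref{lem:cells} with $x=4$. Multiplying by the same bound for columns gives $\log\beta_A(r)\ge-H_A(r)-Cn_1$.

For the upper bound, let $U=\{\pi\in\cG:\|A(\pi)-A\|_F\le r\sqrt{n_1}\}$. In each coset $\cG_0\pi'$ that meets $U$, choose the representative $\pi'$ in $U$. If $\pi\in\cG_0$ and $\pi\circ\pi'\in U$, then
\[
\|A(\pi)-A\|_F=\|A(\pi\circ\pi')-A(\pi')\|_F\le2r\sqrt{n_1}.
\]
Lemma~\ref{lem:decouple} and Markov's inequality now give, for $\pi$ uniform on $\cG$,
\begin{align*}
\beta_A(r)&\le3^{n_1+n_2}\,\p\Big\{\sum_id(\pi_1(i),i)^2+\sum_j\tilde d(\pi_2(j),j)^2\le16r^2n_1\Big\}\\
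&\le3^{n_1+n_2}e^{16n_1}\;\E\prod_ie^{-d(\pi_1(i),i)^2/r^2}\;\E\prod_je^{-\tilde d(\pi_2(j),j)^2/r^2}.
\end{align*}
Bound the sum over permutations by the sum over all maps $[n_1]\to[n_1]$. Lemma~\ref{lem:cells} with $x=1$ and the inequality $n_1!\ge(n_1/e)^{n_1}$ then yield
\[
\E\prod_ie^{-d(\pi_1(i),i)^2/r^2}\le\frac1{n_1!}\prod_i\sum_{i'}e^{-d(i,i')^2/r^2}\le(8e)^{n_1}\prod_i\frac{m_i(r)}{n_1}.
\]
The same holds for columns, so $\log\beta_A(r)\le-H_A(r)+Cn_1$. \qed

\subsection{Proof of Proposition~\ref{prop:offset}}\label{sec:pf-offset}

Let $0<\epsilon\le t$. Consider points of one orbit that lie in a ball of radius $t$ and are more than $\epsilon$ apart. The balls of radius $\epsilon/2$ around them are disjoint and lie within $3t$ of any one of the points. By~\eqref{eq:volume}, there are at most $(Ct/\epsilon)^{4n_1}$ such points. The same number therefore bounds the $\epsilon$-covering number of the orbit within that ball.

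Let $\Theta_t=\{B\in\Theta:\|B-A^*\|_F\le t\}$. If $\Theta=\bM_{V_0}^\circ$, take a net of radius $\epsilon/2$ from Lemma~\ref{lem:entropy}. Each point of $\Theta_t$ is within $\epsilon/2$ of a point that lies in the orbit of a net element and within $2t$ of $A^*$. Cover each of these pieces of orbits at radius $\epsilon/2$. For either choice of $\Theta$, we obtain
\[
\log N(\epsilon,\Theta_t)\lesssim n_1\Big[\log\frac{et}\epsilon+\Big(\frac{\sqrt{n_1}}\epsilon\Big)^{3/2}\Big].
\]

Let $S(t)=\sup_{B\in\Theta_t}\langle Z,B-A^*\rangle\ge0$. For $t\ge\sqrt{n_1}$, Theorem~\ref{thm:dudley} gives
\[
\E S(t)\lesssim\sqrt{n_1}\big(t+n_1^{3/8}t^{1/4}\big)\lesssim t\sqrt{n_1}.
\]
Thus $\E S(t)\le t^2/32$ for all $t\ge t_0:=C\sqrt{n_1}$. For such $t$, the tail bound in Theorem~\ref{thm:dudley} gives $\E(S(t)-t^2/16)_+\le32e^{-t^2/2048}$. Splitting $\Theta$ at the radii $t_j=2^jt_0$, we bound the expectation in the proposition by
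\[
\E S(t_0)+\sum_{j\ge1}\E\big(S(t_j)-t_j^2/16\big)_+\lesssim n_1 ,
\]
as required. \qed

\subsection{A Monge matrix containing two spirals}\label{sec:spiral}

Fix integers $b\ge2$ and $q,L\ge1$ such that $p:=qb^{L-1}\le n/2$. For $l\in[L]$, let $u_l\in\R^n$ be the indicator of the last $qb^{l-1}$ coordinates, scaled to unit length. Then $\langle u_l,u_{l'}\rangle=b^{-|l-l'|/2}$. Define the polygonal curve
\[
\gamma(s)=\frac1{\sqrt L}\sum_{l=1}^L\big[(Ls-l+1)_+\wedge1\big]u_l,\qquad s\in[0,1].
\]
It is supported on the last $p$ coordinates. For $\delta=s'-s\ge0$, we have
\begin{equation}\label{eq:spiral}
\tfrac13(\delta\wedge L\delta^2)\le\|\gamma(s')-\gamma(s)\|_2^2\le6\delta .
\end{equation}
To see this, note that the increments of the bracketed coefficients lie in $[0,1]$ and sum to $L\delta$, and at most $L\delta+2$ of them are nonzero. Their sum of squares is therefore between $(L\delta)^2/(L\delta+2)$ and $L\delta$. The Gram matrix of the $u_l$ has unit diagonal, nonnegative entries and row sums below $6$, which gives~\eqref{eq:spiral}.

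Take such curves $\gamma_1$ in $\R^{n_1}$ and $\gamma_2$ in $\R^{n_2}$, with parameters $(b,q_1,L_1,p_1)$ and $(b,q_2,L_2,p_2)$. Call the first $n_1-p_1$ rows and the first $n_2-p_2$ columns \emph{free}. Let $s\in[0,1]^{n_1}$ and $t\in[0,1]^{n_2}$ equal $1$ at all indices that are not free, and set
\[
\theta^{s,t}_{i,j}=\gamma_2(s_i)_j+\gamma_1(t_j)_i .
\]
Sorting the free rows by $s_i$ and the free columns by $t_j$ does not alter the vectors $u_l$. After this sorting, $\theta^{s,t}$ is a sum of outer products of nondecreasing vectors, so it is anti-Monge. The variation of each outer product is the product of the ranges of its two factors. Since $\sum_{l\ge0}b^{-l/2}\le4$,
\begin{equation}\label{eq:var}
\theta^{s,t}\in\bM_v\qquad\text{with}\qquad v=\frac4{\sqrt{L_1q_1}}+\frac4{\sqrt{L_2q_2}} .
\end{equation}

\begin{lemma}\label{lem:hard}
Let $s_i=\frac i{n_1-p_1}\wedge1$, $t_j=\frac j{n_2-p_2}\wedge1$ and $\theta=\theta^{s,t}/8\in\cM$. For $K\ge1$ and $a=1,2$, put $M_a=\sqrt{K(K\wedge L_a)}$. Then
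\[
H_\theta(1/\sqrt K)-H_\theta(1)\ge(n_1-p_1)\log(M_2\wedge n_1)+(n_2-p_2)\log(M_1\wedge n_2)-Cn_1 .
\]
\end{lemma}

\begin{proof}
Two free rows differ by $(\gamma_2(s_i)-\gamma_2(s_{i'}))/8$. This vector is supported on at most half of the coordinates, so centering removes at most half of its squared norm. With $\delta=|s_i-s_{i'}|$, inequality~\eqref{eq:spiral} gives
\[
(\delta\wedge L_2\delta^2)/384\le d(i,i')^2\le1 .
\]
Hence each free row has $m_i(1)\ge n_1/2$. Also, $d(i,i')\le1/\sqrt K$ forces $\delta\le384/M_2$, so at most $T=1+768n_1/M_2$ free rows lie within $1/\sqrt K$ of a given free row.

In particular, all but at most $T$ free rows are farther than $1/\sqrt K$ from the last free row. By Lemma~\ref{lem:cone}, they are also that far from every later row, so they satisfy $m_i(1/\sqrt K)\le T$. Every term in the next sum is nonnegative, and thus
\[
\sum_i\log\frac{m_i(1)}{m_i(1/\sqrt K)}\ge(n_1-p_1-T)\Big(\log\frac{n_1}{2T}\Big)_+\ge(n_1-p_1)\log(M_2\wedge n_1)-Cn_1 .
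\]
In the last step, we used $T(\log\frac{n_1}{2T})_+\le n_1$ and $M_2\wedge n_1\lesssim n_1/T$. Adding the same bound for columns completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cum}}

The upper bound follows from Theorem~\ref{thm:every}(ii) and~\eqref{eq:doubling}.

For the lower bound, take $\theta$ from Lemma~\ref{lem:hard} with $b=2$, $q_a=1$ and $L_a=\lceil\ell_a/2\rceil$. Then $p_a\le\sqrt{n_a}\wedge(n_a/2)$. By~\eqref{eq:var}, $V(\theta)\le1\le V_0$, so $\cO(\theta)\subset\bM_{V_0}$.

The assumptions give $K\le n_1^2/\log^3n_1$, and hence $M_a\lesssim n_1$. Dropping $p_1$ and $p_2$ in Lemma~\ref{lem:hard} therefore costs $O(\sqrt{n_1}\log n_1)$. Dropping the minima with $n_1$ and $n_2$ costs at most $Cn_1+n_2\log(Cn_1/n_2)=O(n_1)$. Replacing $L_a$ by $\ell_a$ also costs $O(n_1)$. Thus
\[
2\big[H_\theta(1/\sqrt K)-H_\theta(1)\big]\ge(n_1+n_2)\log K+n_1\log(K\wedge\ell_2)+n_2\log(K\wedge\ell_1)-Cn_1 .
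\]
Since $\log K\lesssim n_1$, Theorem~\ref{thm:every}(i) gives the lower bound. The statement about the ratio follows from Theorem~\ref{thm:known}. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

Let $L\ge1$ be the largest integer with $2\cdot4^L\le\nu$. Take $\theta$ from Lemma~\ref{lem:hard} with
\[
b=2,\qquad L_1=L_2=K=L,\qquad q_a=\lfloor n_a/4^L\rfloor .
\]
Then $q_a\ge n_2/\nu\ge V_0^{-2}$, so $V(\theta)\le V_0/\sqrt L$ by~\eqref{eq:var}. Moreover, $p_a\le2^{-L-1}n_a$ and $M_a=L\le n_2$. Theorem~\ref{thm:every}(i) and Lemma~\ref{lem:hard} give
\[
\risk_L(\cO(\theta))\ge3(n_1+n_2)\log L-Cn_1 .
\]

Let $\hat\theta(\cdot)$ be any estimator for a single observation. For $\theta^*\in\cO(\theta)$ and $k\le L$, the matrix $\sqrt k\,\bar y_k$ is an observation of $\sqrt k\,\theta^*\in\bM_{V_0}$ with unit noise. The risk of $\hat\theta(\sqrt k\,\bar y_k)/\sqrt k$ is thus at most $1/k$ times the worst-case risk of $\hat\theta$ on $\bM_{V_0}$. Consequently,
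\[
\risk_L(\cO(\theta))\le(1+\log L)\,\risk_1(\bM_{V_0}).
\]
Since $\log\log\nu\lesssim1+\log L$, the first claim follows. The bounds on the ratio then follow from Theorem~\ref{thm:known} and from Theorem~\ref{thm:every}(ii) with $K=1$. \qed

\subsection{Proof of Theorem~\ref{thm:ls}}

Define the nondecreasing function
\[
\Phi(V)=\E\sup_{\theta\in\bM_V}\big[2\langle Z,\theta\rangle-\|\theta\|_F^2\big].
\]
The supremum is attained at any projection of $Z$ onto $\bM_V$. We first show that
\begin{equation}\label{eq:Phi}
\Phi(V_0)\ge(1+\pi-o(1))(n_1+n_2).
\end{equation}

\paragraph{Fitting spirals to the noise.}
Let $\rho=\sqrt{\pi^3/2}$. In Section~\ref{sec:spiral}, fix $L_1=L_2=L$, let $b\to\infty$ so slowly that $b^L=o(\nu)$, and take $q_a=\lfloor n_a/b^L\rfloor$. Then $p_a\le n_a/b$. By~\eqref{eq:var}, once $\nu$ is large, $\rho\,\theta^{s,t}\in\bM_{V_0}$ for all admissible $s$ and $t$.

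For each free row, let $s_i$ maximize $\langle Z_{i,\cdot},\gamma_2(\cdot)\rangle$ over the grid $\{0,1/L,\dots,1\}$, and let $v_2=\E\gamma_2(s_i)$. Define $t_j$ and $v_1$ in the same way from the free columns. Put
\[
G_{i,j}=\rho\,(\gamma_2(s_i)-v_2)_j,\qquad\tilde G_{i,j}=\rho\,(\gamma_1(t_j)-v_1)_i .
\]
Let $R$ and $\tilde R$ be obtained by replacing each entry of $Z$ by its row mean and by its column mean, respectively. The matrix $\theta=G+\tilde G+R+\tilde R$ lies in $\rho\,\theta^{s,t}+\cE\subset\bM_{V_0}$.

Write $\varphi(X)=\E[2\langle Z,X\rangle-\|X\|_F^2]$. Then $\varphi(R)=n_1$, $\varphi(\tilde R)=n_2$ and $\E\langle R,\tilde R\rangle=1$. By~\eqref{eq:spiral}, the rows of $G$ and the columns of $\tilde G$ have squared norm at most $6\rho^2$. The matrix $G$ is supported on the last $p_2$ columns, where each of $\tilde G,R,\tilde R$ has expected squared norm $O(n_1/b)$. Similarly, $\tilde G$ is supported on the last $p_1$ rows, where $R$ and $\tilde R$ have expected squared norm $O(n_1/b)$. By the Cauchy--Schwarz inequality, all cross terms are $o(n_1)$, so
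\begin{equation}\label{eq:four}
\Phi(V_0)\ge\varphi(\theta)=\varphi(G)+\varphi(\tilde G)+n_1+n_2+o(n_1).
\end{equation}

As $b\to\infty$, the Gram matrix of $u_1,\dots,u_L$ tends to the identity. Hence $\langle Z_{i,\cdot},\gamma_2(\cdot)\rangle$ converges in law, on the grid, to a standard Brownian motion $W$, and $\|\gamma_2(x)-\gamma_2(x')\|_2^2\to|x-x'|$ for grid points $x,x'$. Let $\tau_L$ maximize $W$ on the grid, and let $\tau_L'$ be an independent copy of $\tau_L$. The contribution of a free row to $\varphi(G)$ converges to
\[
\lambda_L=2\rho\,\E W(\tau_L)-\tfrac12\rho^2\,\E|\tau_L-\tau_L'| .
\]
The other rows contribute $O(p_1)$ in total. Thus $\varphi(G)=(\lambda_L+o(1))n_1$, and likewise $\varphi(\tilde G)=(\lambda_L+o(1))n_2$.

As $L\to\infty$, $\tau_L$ converges almost surely to the maximizer $\tau$ of $W$ on $[0,1]$. By Theorem~\ref{thm:levy}, $\E W(\tau)=\sqrt{2/\pi}$ and
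\[
\tfrac12\E|\tau-\tau'|=\int_0^1\p\{\tau\le x\}\,\p\{\tau>x\}\,dx=\frac\pi2\int_0^1u(1-u)\sin(\pi u)\,du=\frac2{\pi^2}.
\]
By dominated convergence, $\lambda_L\to2\pi-\pi=\pi$. Since $L$ was arbitrary, \eqref{eq:four} proves~\eqref{eq:Phi}.

\paragraph{Proof of (i).}
The set $\bM$ is a cone, so $\langle Z,\hat\theta\rangle=\|\hat\theta\|_F^2$. Hence
\[
\E\|\hat\theta\|_F^2=\E\sup_{\theta\in\bM}\big[2\langle Z,\theta\rangle-\|\theta\|_F^2\big]\ge\Phi(V_0),
\]
and~\eqref{eq:Phi} applies.

\paragraph{Proof of (ii).}
Let $\Phi_k=\Phi(V_0\sqrt k)$ and $r_k=\E\|\gls_k\|_F^2$. The matrix $X=\sqrt k\,\gls_k$ is a projection of the standard Gaussian matrix $Z=\sqrt k\,\bar y_k$ onto $\bM_{V_0\sqrt k}$. Thus $\E\|X\|_F^2=kr_k$ and $2\E\langle Z,X\rangle=\Phi_k+kr_k$. With $c=\sqrt{1+1/k}$, we have $cX\in\bM_{V_0\sqrt{k+1}}$, so
\[
\Phi_{k+1}\ge c(\Phi_k+kr_k)-c^2kr_k .
\]
Since $kc(c-1)=c/(c+1)\ge1/2$ and $\Phi_k$ is nondecreasing, rearranging gives
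\[
r_k\ge\frac{\Phi_1}{\sqrt{k(k+1)}}-2(\Phi_{k+1}-\Phi_k).
\]
Summing over $k<K$ and using $1/\sqrt{k(k+1)}\ge\log(1+1/k)$, we obtain
\[
\sum_{k=1}^Kr_k\ge\Phi_1\log K-2\Phi_K .
\]
The subspace $\cE$ contributes $n_1+n_2-1$ to $\Phi_K$. Since $K\omega^2\le1$, Proposition~\ref{prop:offset} with $V_0\sqrt K$ in place of $V_0$ bounds the rest by $Cn_1$. Together with~\eqref{eq:Phi}, this completes the proof. \qed

\appendix

\section{Existing results}

The proofs use the following published results.

\begin{theorem}[Entropy of distribution functions~\cite{BGL}]\label{thm:bgl}
For every $\delta>0$, the distribution functions of probability measures on $[0,1]^2$ can be covered by at most $\exp\big(C\delta^{-1}\log^{3/2}(e+\delta^{-1})\big)$ balls of radius $\delta$ in $L^2([0,1]^2)$.
\end{theorem}

\begin{theorem}[Dudley's bound and Gaussian concentration; see~\cite{BLM}]\label{thm:dudley}
Let $T$ be a set of matrices of Frobenius norm at most $t$ that contains $0$, and let $S=\sup_{X\in T}\langle Z,X\rangle$. Then
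\[
\E S\lesssim\int_0^t\sqrt{\log N(\epsilon,T)}\,d\epsilon
\qquad\text{and}\qquad
\p\{S\ge\E S+u\}\le e^{-u^2/(2t^2)}\quad\text{for }u\ge0 .
\]
\end{theorem}

\begin{theorem}[Reflection principle and arcsine law; see~\cite{MP}]\label{thm:levy}
A standard Brownian motion $W$ almost surely has a unique maximizer $\tau$ on $[0,1]$. Moreover, $\E W(\tau)=\sqrt{2/\pi}$, and $\p\{\tau\le\sin^2(\pi u/2)\}=u$ for $u\in[0,1]$.
\end{theorem}

\end{document}
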